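# A Short Proof of the Consistency of the Max Hinge Loss for Learning with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main consistency result of Cortes, DeSalvo and Mohri for binary classification with rejection: their Max Hinge surrogate is calibrated, and its excess risk bounds the excess rejection risk linearly. The proof writes the surrogate as an explicit non-negative combination of the losses of the three possible decisions. The weights sum to at least $3-2c$, where $c$ is the rejection cost, and the decision actually taken has weight at least $1-c$. These two facts replace all the linear programs of the original analysis. They also improve the constant in the excess risk bound from $\frac{1}{(1-c)(1-2c)}$ to $\frac{1}{1-c}$, which is optimal.

**Keywords:** rejection, abstention, calibration, excess risk bounds

## 1 Introduction

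We study binary classification in which a learner may pay a fixed cost $c<\frac12$ to withhold its prediction. In the framework of Cortes et al. [2016, 2024], a predictor $h$ and a rejector $r$ are trained together by minimizing a convex surrogate, the Max Hinge loss. The main guarantee for this method has two parts, Theorems 3 and 4 of Cortes et al. [2024]. The first states that minimizers of the surrogate risk are Bayes optimal and that the minimum is $3-2c$ times the Bayes risk. The second bounds the excess rejection risk by $\frac{1}{(1-c)(1-2c)}$ times the excess surrogate risk.

The optimal rule for this problem goes back to Chow [1970]. Excess risk bounds for hinge-type losses with confidence-based rejection were given by Bartlett and Wegkamp [2008] and, for several classes, by Ramaswamy et al. [2015]. For a separately learned rejector, Ni et al. [2019] gave a calibration criterion that requires differentiability in $r$, and Mao et al. [2024] proved bounds for other families of surrogates. For the Max Hinge loss, the only proof we know is the original one. It divides the minimization of the conditional risk into seven linear programs. It then obtains the excess risk bound by distinguishing three ranges of the conditional probability and carrying out further constrained minimizations.

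A general theory of piecewise linear surrogates is also available. Finocchiaro et al. [2022] showed that each such surrogate is calibrated for some discrete loss under some decoding rule. Frongillo and Waggoner [2021] showed that, for these surrogates, consistency implies a linear bound. To apply this theory here, one must still identify the discrete loss, check the prescribed decoding rule, and compute the constant.

Closest to our argument are analyses based on weighted sums of target losses. The multi-class hinge loss of Lee et al. [2004] is such a sum by definition, and Ávila Pires et al. [2013] proved cost-sensitive risk bounds for losses of that form. Cao et al. [2025] constructed smooth surrogates whose excess risk dominates a mixture of the excess risks of the decisions, and obtained a linear bound by selecting the decision of largest weight. The passage from weights to a linear bound is therefore a known idea.

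Our contribution is to observe that the Max Hinge loss, although defined as a maximum, is itself a weighted sum of this kind, with weights that can be read off its definition. One inequality, valid for all values of the conditional probability, then yields both parts of the guarantee, with the optimal constant. The proof relies on no outside result.

Section 2 fixes the notation. Section 3 gives the weights and deduces calibration and the excess risk bound. Appendix A treats the points where the sign identities of the original statement need qualification.

## 2 Learning problem

Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$, let $\eta(x)=\mathbb P[y=+1\mid x]$, and fix $c\in(0,\frac12)$. There are three decisions $d\in\{-1,0,+1\}$, where $0$ stands for rejection. Their losses are
$$\ell(0,y)=c,\qquad \ell(d,y)=1_{d\neq y}\quad\text{for } d=\pm1 .$$
A pair of measurable functions $h,r\colon\mathcal X\to\mathbb R$ takes the decision $\widehat d(x)=0$ if $r(x)\le0$ and $\widehat d(x)=\operatorname{sgn}(h(x))$ otherwise, with $\operatorname{sgn}(0)=+1$. Its rejection risk is $R(h,r)=\mathbb E[\ell(\widehat d(x),y)]$, and $R^*$ is the infimum of $R$ over all measurable pairs.

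Given $x$, the three decisions have expected losses
$$C_{+1}=1-\eta(x),\qquad C_{-1}=\eta(x),\qquad C_0=c .$$
Let $C^*$ be the smallest of these, and call $d$ *optimal* at $x$ if $C_d=C^*$. Then $R(h,r)=\mathbb E_x[C_{\widehat d}]$ and $R^*=\mathbb E_x[C^*]$. The Bayes solution is the pair
$$h^*=\eta-\tfrac12,\qquad r^*=|h^*|-\left(\tfrac12-c\right)=C_0-\min(C_{-1},C_{+1}).$$
Where $r^*<0$, the only optimal decision is rejection. Where $r^*>0$, we have $h^*\ne0$ and the only optimal decision is $\operatorname{sgn}(h^*)$.

## 3 Theoretical analysis

We begin by decomposing the surrogate, and then read both consistency results off the decomposition.

### 3.1 Convex surrogate loss

With the parameters $\alpha=1$ and $\beta=\frac1{1-2c}$ prescribed by Cortes et al. [2024], the Max Hinge loss is
$$L_{\mathrm{MH}}(h,r,x,y)=\max\left(1+\frac{r(x)-yh(x)}2,\; c\Big(1-\frac{r(x)}{1-2c}\Big),\;0\right).$$
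Let $R_M(h,r)\in[0,\infty]$ be its expectation, and let $R_M^*$ be the infimum of $R_M$ over all measurable pairs.

Fix a pair $(h,r)$ and a point $x$. We omit the argument $x$ and write $M_y=L_{\mathrm{MH}}(h,r,x,y)$. Assign to the three decisions the weights
$$w_0=\max\Big(1-\frac r{1-2c},\,0\Big),\qquad w_s=M_{-s}-c\,w_0\quad\text{for } s=\pm1 .$$

**Lemma 1** *The weights are non-negative and have the following properties:*

*(a) $M_y=\sum_d w_d\,\ell(d,y)$ for $y=\pm1$;*

*(b) $\sum_d w_d\ge 3-2c$;*

*(c) $w_0\ge1$ if $r\le0$, and $w_s\ge1-c$ if $r\ge0$ and $sh\ge0$, where $s=\pm1$. In particular, $w_{\widehat d}\ge1-c$.*

*Proof* We have $M_y=\max\big(1+\frac{r-yh}{2},\,c\,w_0\big)$, so the weights are non-negative. Property (a) reads $M_y=c\,w_0+w_{-y}$, which is the definition of $w_{-y}$. For (b),
$$\sum_d w_d=(M_{+1}+M_{-1})+(1-2c)\,w_0\;\ge\;(2+r)+(1-2c-r)=3-2c. \tag{1}$$
The first claim of (c) is immediate. If $r\ge0$ and $sh\ge0$, then $w_0\le1$ and $M_{-s}\ge1+\frac{r+sh}2\ge1$, so $w_s\ge1-c$. □

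The cancellation of $r$ in (1) explains the choice $\beta=\frac1{1-2c}$.

Now let $C_M=\mathbb E[M_y\mid x]$, so that $R_M(h,r)=\mathbb E_x[C_M]$. By (a), $C_M=\sum_d w_dC_d$. Since $C^*$ and all the terms $w_d(C_d-C^*)$ are non-negative, (b) and (c) give
$$
\begin{aligned}
C_M&=\Big(\sum_d w_d\Big)C^*+\sum_d w_d\,(C_d-C^*)\\
&\ge(3-2c)\,C^*+(1-c)\,(C_{\widehat d}-C^*).
\end{aligned}\tag{2}
$$

### 3.2 Consistency results

Both results follow from (2) once we check that the value $(3-2c)C^*$ is attained.

#### 3.2.1 Calibration

The following is Theorem 3 of Cortes et al. [2024].

**Theorem 2** *The infimum $R_M^*$ is attained. Moreover:*

1. *Every minimizer $(h_M^*,r_M^*)$ takes an optimal decision at almost every $x$. Up to a null set, $r_M^*$ is non-zero with the sign of $r^*$ wherever $r^*\neq0$, and $h_M^*$ is non-zero with the sign of $h^*$ wherever $r^*>0$.*
2. *$R_M^*=(3-2c)\,R^*$.*

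*Proof* By (2), every pair satisfies $R_M(h,r)\ge(3-2c)R^*$. For the reverse inequality, we use the three points found by Cortes et al. [2024]. Substituting them in $L_{\mathrm{MH}}$, and using $1-(1-c)(1-2c)=(3-2c)c$ in the last row, gives:

| $d$ | $h$ | $r$ | $M_{+1}$ | $M_{-1}$ |
|---|---|---|---|---|
| $+1$ | $3-2c$ | $1-2c$ | $0$ | $3-2c$ |
| $-1$ | $-(3-2c)$ | $1-2c$ | $3-2c$ | $0$ |
| $0$ | $0$ | $-2(1-c)(1-2c)$ | $(3-2c)c$ | $(3-2c)c$ |

In row $d$ we have $M_y=(3-2c)\,\ell(d,y)$. Choosing at each $x$ the first row whose decision is optimal defines a measurable pair with surrogate risk $(3-2c)R^*$. This proves attainment and the second statement.

Any minimizer therefore satisfies $C_M=(3-2c)C^*$ at almost every $x$. At such a point, (b) and the first line of (2) force
$$w_d=0\quad\text{for every decision $d$ that is not optimal.}\tag{3}$$
The first statement now follows from (c). Since $w_{\widehat d}>0$, the decision $\widehat d$ is optimal. If $r^*<0$, then $w_{+1}=w_{-1}=0$, so $r_M^*<0$. If $r^*>0$ and $s=\operatorname{sgn}(h^*)$, then $w_0=0$ gives $r_M^*>0$, after which $w_{-s}=0$ gives $s\,h_M^*>0$. □

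The original statement writes the two sign identities without the conditions on $r^*$. These conditions are needed and cost nothing in terms of decisions: Appendix A shows that the identities can fail at the excluded points, while the decision taken there is still optimal by the theorem.

#### 3.2.2 Excess risk bound

Since $0<1-2c<1$, the next result implies Theorem 4 of Cortes et al. [2024].

**Theorem 3** *For every distribution $\mathcal D$ and every measurable pair $(h,r)$,*
$$R(h,r)-R^*\le\frac1{1-c}\,\big(R_M(h,r)-R_M^*\big).$$
*For each $c\in(0,\frac12)$, no smaller constant has this property.*

*Proof* Take the expectation of (2) over $x$ and use $R_M^*=(3-2c)R^*$. This proves the bound.

For optimality, take $\eta\equiv c$, $h\equiv0$ and $r\equiv\epsilon>0$. This pair predicts $+1$, so $R(h,r)-R^*=1-2c$, while
$$R_M(h,r)-R_M^*=1+\tfrac\epsilon2-(3-2c)c=(1-c)(1-2c)+\tfrac\epsilon2 .$$
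The ratio of the two excess risks tends to $\frac1{1-c}$ as $\epsilon\to0$. □

The optimal constant is less than $2$ for every admissible cost, whereas the original constant diverges as $c\to\frac12$.

## 4 Conclusion

We showed that the Max Hinge loss is a weighted sum of the losses of predicting $+1$, predicting $-1$ and rejecting. Its calibration and its excess risk bound both follow from this identity, which also accounts for their constants. The factor $3-2c$ is the least possible total weight, and $1-c$ is the weight guaranteed to the decision taken.

## Appendix A Signs on the Bayes rejection region

This appendix describes the minimizers at the points where $r^*\le0$. It is not used in the proofs above.

**Proposition 4** *Let $(h_M^*,r_M^*)$ minimize $R_M$. Up to a null set, $h_M^*=0$ wherever $r^*<0$, and $h^*h_M^*\ge0$ wherever $r^*=0$.*

*Proof* Consider a point with $r^*\le0$ at which $C_M=(3-2c)C^*$. Since $C^*=c>0$, the first line of (2) forces equality in (1). Hence $M_y=1+\frac12(r_M^*-yh_M^*)$ for both labels, and
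$$h_M^*=M_{-1}-M_{+1}=w_{+1}-w_{-1}.$$
If $r^*<0$, both weights vanish by (3). If $r^*=0$, then $h^*\neq0$, and for $s=\operatorname{sgn}(h^*)$ the decision $-s$ is not optimal. By (3), $s\,h_M^*=w_s\ge0$. □

Together with Theorem 2, this gives $h^*h_M^*\ge0$ and $r^*r_M^*\ge0$ almost everywhere. The unrestricted sign identities therefore hold in the sense that the signs are never strictly opposite.

They cannot hold as equalities, whatever sign is assigned to $0$. The last row of the table is a minimizer for every constant $\eta\in[c,1-c]$. It has $h=0$, while $h^*$ takes both signs on this interval. Likewise, for $\eta\equiv c$, the last two rows are both minimizers, and their values of $r$ have opposite signs.
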